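# Dynamics of selfish routing with supply and demand constraints: oscillation and stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract—** Toso, Frasca and Kibangou introduced a selfish routing game based on the cell transmission model and left open whether traffic converges to its Wardrop equilibria. We show that gradual selfish adaptation, which converges in classical routing games, fails in this one. On a generic parallel network, consider an equilibrium that uses several routes and whose balancing queues stop short of the first links. It is unstable under every smooth selfish adaptation rule, at every speed. Under slow replicator dynamics, from almost every initial state, some queue keeps vanishing or reaching the origin. A small share of users who react instantly to travel times restores global convergence to the exact equilibrium, provided the replicator dynamics are slow relative to that share. For slow adaptation, we also prove local instability and stabilization on every acyclic network with one origin and one destination. These last results concern nondegenerate equilibria whose queues block neither the origin nor a diverge, and cross only merges where all approaches are queued.

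**Index Terms—** Transportation Networks, Game Theory, Cell Transmission Model, Stability.

## I. Introduction

A standard justification of Wardrop's equilibrium is dynamic. If users gradually move toward faster routes, and link costs increase with flow, traffic converges to an equilibrium [2], [3]. This remains approximately true when vehicles take time to cross the links, provided that users adapt slowly [4].

Toso, Frasca and Kibangou [1] replaced flow-dependent costs by the supply and demand mechanism of Daganzo's cell transmission model (CTM) [5], with triangular fundamental diagrams. In their game, travel times are equalized by standing queues. They computed the Wardrop equilibria (WE) of parallel networks and showed that a WE may transfer only part of a feasible demand. Their model is static, and they ask whether CTM dynamics with selfish routing converge to these states.

The classical argument does not carry over. At a WE, a queued route receives exactly its capacity, and at that inflow a queue of any length is stationary. The routing vector therefore determines the rate of change of the travel time, rather than its value. We show that this makes the equilibrium unstable even under arbitrarily slow adaptation, and we identify a user behavior that stabilizes it.

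### A. Contribution

We consider *habitual* users, who revise their routes at a speed $\varepsilon$, and a share $\alpha$ of *reactive* users, who respond instantly to current travel times. The first three results concern generic parallel networks.

1. Let $\alpha=0$. A WE that uses several routes, and whose balancing queues stop short of the first links, is unstable under every smooth selfish rule, for every $\varepsilon>0$. For small $\varepsilon$, it is also unstable under the Smith and Brown–von Neumann–Nash (BNN) dynamics (Theorem 1).
2. If $\alpha$ is small but exceeds a fixed multiple of $\varepsilon$, the replicator dynamics converge globally to the exact WE, whether it is fully or partially transferring (Theorem 2).
3. In the setting of the first result, slow replicator dynamics produce oscillations that do not shrink as $\varepsilon\to0$ (Theorem 3). On two routes, avoiding recurrent loss of demand then takes twice the queueing delay that the static theory asks the road to store (Corollary 1).

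Theorem 4 proves local versions of the first two results on general acyclic networks, for slow smooth rules and regular equilibria (Definition 2).

### B. Related work

The closest convergence theorem is that of Como, Savla, Acemoglu, Dahleh and Frazzoli [4]. Their flow–density functions are strictly increasing and strictly concave, so there are no supply constraints and the flows determine the densities. Convergence of CTM dynamics with prescribed routing is studied in [6]–[8], and Lemma 1 uses the monotonicity arguments of that literature.

Oscillations caused by adaptive routing have been found in models with one state per road, under replicator dynamics [9] and under delayed information [10]. Information design for stability is studied in [11], and instability of departure-time choice in [12].

The idea closest to ours comes from data networks. Paganini and Mallada [13] observed that gradient route adaptation driven by queueing prices behaves like a harmonic oscillator, and they damped it with an anticipatory term; see also [14]. Our reactive users play the role of that term. Here, however, queues occupy space, move across cells and can block the origin. The time needed to reach a queue turns the neutral oscillation into an instability, and the global results require estimates that hold across all congestion patterns.

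Users with perfect foresight are a different behavioral model, studied with point queues in [15] and with spillback in [16]. That spillback can keep selfish users from exploiting spare capacity goes back to Daganzo [17].

### C. Paper organization

Section II defines the dynamics. Section III treats parallel networks, and Section IV treats general acyclic networks. Section V discusses what remains open.

## II. Network modeling

We consider an acyclic network with one origin, one destination, route set $\mathcal P$ and constant exogenous flow $\Phi>0$.

### A. Links and nodes

Links are as in [1], except that $x_l$ denotes the number of vehicles on link $l$ rather than their density. Let $\bar f_l$ be the capacity of the link, $t_l$ its free-flow travel time, and $\theta_l$ its length divided by the congestion wave speed. Its demand and supply are

$$d_l=\min\{x_l/t_l,\ \bar f_l\},\qquad s_l=\min\{\bar f_l,\ (\bar x_l-x_l)/\theta_l\}.$$

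Here $\bar x_l=\bar f_l(t_l+\theta_l)$ is the jam value, and $x_l^c=\bar f_lt_l$ is the critical value. If $f_l$ is the outflow, the travel time is $\tau_l=x_l/f_l$, with $\tau_l=t_l$ on an empty link. The travel time of route $p$ is $\tau_p=\sum_{l\in p}\tau_l$.

Let $x_{lp}$ be the number of vehicles on $l$ that follow route $p$. Vehicles leave in proportion to these numbers:

$$\dot x_{lp}=f_{l^-p}-f_{lp},\qquad f_{lp}=x_{lp}/\tau_l, \tag{1}$$

where $l^-$ precedes $l$ on $p$. Given the routing vector $R$, route $p$ requests the inflow $\Phi R_p$. If the requests for a first link exceed its supply, they are scaled down and the excess is *refused*.

At a node with one incoming link $l$ and one outgoing link $l^+$, we have $f_l=\min\{d_l,s_{l^+}\}$. For general nodes we use only two properties, both satisfied by Daganzo's merge and diverge rules.

- A node is *clear* if the demand addressed to each outgoing link is strictly below its supply. Then $f_l=d_l$ on all incoming links. The destination is always clear.
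- A node with a single outgoing link $l^+$ has priorities $\beta_l>0$ that sum to one. It is *saturated* if $d_l>\beta_ls_{l^+}$ on all incoming links. Then $f_l=\beta_ls_{l^+}$.

### B. Route choice

A WE is a pair $(R^W,x^W)$ such that $x^W$ is stationary under $R^W$ and all used routes have the minimal travel time $T$. We write $\mathcal P^*$ for the set of used routes and $\tau^W$ for the vector of route travel times.

The routing vector evolves according to

$$R=(1-\alpha)h+\alpha\,a(\tau),\qquad \dot h=\varepsilon\,g(h,\tau). \tag{2}$$

The probability vector $h$ describes the habitual users. The reactive users play a best response with tolerance $\eta>0$: the vector $a(\tau)$ minimizes $\tau\cdot a+\frac\eta2|a|^2$ over probability vectors. Equivalently, it is the Euclidean projection of $-\tau/\eta$ on the simplex. It gives no weight to routes slower than $\min_p\tau_p+\eta$.

In all equilibria below, unused routes are slower than $T+\eta$, so $a^*=a(\tau^W)$ is uniform on $\mathcal P^*$. For small $\alpha$, we identify the WE with the state $(h^*,x^W)$, where $h^*=(R^W-\alpha a^*)/(1-\alpha)$. Stability is meant in the sense of Lyapunov.

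**Definition 1.** A rule $g$ with $\sum_pg_p=0$ is *smooth and selfish* at a WE if, near $(R^W,\tau^W)$, it is $C^2$ and:

1. for $p\notin\mathcal P^*$, $g_p=-h_p\hat g_p$ with $\hat g_p$ continuous and positive;
2. $g=0$ whenever $h$ is supported on $\mathcal P^*$ and $\tau$ is constant on $\mathcal P^*$;
3. the matrix $K=-(\partial g_p/\partial\tau_{p'})_{p,p'\in\mathcal P^*}$, evaluated at $(R^W,\tau^W)$, satisfies $\xi^\top K\xi>0$ for every nonconstant $\xi$.

Thus users abandon slow routes, stay put when indifferent, and otherwise move toward faster routes. The main example is the *replicator dynamics*, $g_p=h_p(h\cdot\tau-\tau_p)$.

The Smith and BNN dynamics [2], [3] are not smooth. They have the form $g=-\nabla_\tau V$ with, respectively,

$$V=\tfrac12\sum_{p,p'}h_p(\tau_p-\tau_{p'})_+^2,\qquad V=\tfrac12\sum_p(h\cdot\tau-\tau_p)_+^2. \tag{3}$$

## III. Routing dynamics on parallel networks

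In this section routes are disjoint. On a single route, we number the links $1,2,\dots$, write $u=\Phi R_p$, and set $f_0=\min\{u,s_1\}$. We have

$$\tau_l=\max\{t_l,\ x_l/\bar f_l,\ x_l/s_{l+1}\},$$

without the last term on the final link. Travel times are therefore nondecreasing and locally Lipschitz on the forward invariant set $\{x<\bar x\}$. The letters $c,C$ denote positive constants that depend only on the network, $\Phi$ and $\eta$.

### A. Wardrop equilibria

As in [1], each route has a unique link $b$ of least capacity $z$. Its stationary states are as follows [1, Prop. 1 and Ex. 1].

- If $u<z$, then $x_l=ut_l$, and the travel time is $\tau^F=\sum_lt_l$.
- If $u>z$, then $x=x^S$, where $x_l^S=\bar x_l-z\theta_l$ for $l<b$ and $x_l^S=zt_l$ for $l\ge b$. The travel time is denoted by $\tau^S$.
- If $u=z$, the stationary states form a curve $\Gamma$ from $x^F=(zt_l)_l$ to $x^S$. One link $j<b$, the *tail*, has $x_j\in[x_j^F,x_j^S]$. Earlier links are at $x^F$ and later links at $x^S$. The travel time increases strictly along $\Gamma$.

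**Assumption 1.** At the WE, the routes split into $Q\cup\{k\}\cup U$ as follows.

- Each *queued* route $p\in Q$ has $\Phi R_p^W=z_p$ and $\tau_p^F<T<\tau_p^S$.
- Route $k$ has either $0<\Phi R_k^W<z_k$ and $T=\tau_k^F$ (full transfer), or $\Phi R_k^W>z_k$ and $T=\tau_k^S$ (partial transfer).
- Each route $p\in U$ is unused and has $\tau_p^F>T+\eta$.

This is the generic case of [1, Thm. 1]. It holds for small $\eta$ whenever $\Phi$ is not a sum of route capacities and different routes share none of the values $\tau^F,\tau^S$.

The negative results need one more hypothesis.

**Assumption 2.** The set $Q$ is nonempty, and on each route in $Q$ the equilibrium tail $j$ satisfies $j\ge2$ and $x_j^F<x_j^W<x_j^S$.

When $Q\ne\emptyset$, this holds for any sufficiently fine, generic division of the roads into cells.

### B. Instability

**Theorem 1 (Instability).** *Let Assumptions 1 and 2 hold and let $\alpha=0$. The WE is unstable:*

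*(a) under every smooth selfish rule, for every $\varepsilon>0$;*

*(b) under the Smith and BNN dynamics, for all sufficiently small $\varepsilon>0$.*

*Proof.* Call *full* the links $j+1,\dots,b$ of a queued route and, under partial transfer, the links $1,\dots,b$ of route $k$. Near the WE, they obey

$$\dot x_l=s_l-s_{l+1}\quad(l<b),\qquad \dot x_b=s_b-d_b. \tag{4}$$

This system is autonomous, triangular and exponentially stable. Links that are neither full nor tails are in free flow.

Let $\mathcal M$ be the set where full links are at equilibrium and unused routes are empty with $h_p=0$. It is locally invariant, and $\tau_k=T$ on it. For $p\in Q$, put $w=w_0=u-z$, $w_l=f_l-z$ and $\delta=\tau_p-T$. On $\mathcal M$, these variables form the closed system

$$\dot w=\varepsilon\Phi g_p,\qquad t_l\dot w_l=w_{l-1}-w_l\quad(1\le l<j),\qquad z\dot\delta=w_{j-1}. \tag{5}$$

(a) By Definition 1, the derivative of $g$ with respect to $h$ vanishes along $\mathcal M$ at the WE. The principal submatrix $K_Q$ is nonsingular, because a nonzero vector supported on $Q$ is nonconstant on $\mathcal P^*$. Up to a constant, the characteristic polynomial of (5) is

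$$P(\lambda)=\det\Big(\lambda^2\operatorname{diag}_{p\in Q}\Big(z_p\prod_{l<j}(1+\lambda t_l)\Big)+\varepsilon\Phi K_Q\Big).$$

Since $P(0)\neq0$ and $P'(0)=0$, its roots satisfy $\sum1/\lambda=0$. The trace of the Jacobian is $-\sum_p\sum_{l<j}1/t_l<0$, so some root has negative real part. Hence another root has positive real part.

(b) Regard $w$, $\delta$ and $\tilde w=w_{j-1}$ as vectors indexed by $Q$. For both rules in (3), on $\mathcal M$ near the WE, $g$ is Lipschitz and

$$-\delta\cdot g=2V\ge c|\delta|^2,\qquad |g(h,\tau)-g(h^*,\tau)|\le C|w||\delta|.$$

In particular, $c\varepsilon|\delta|\le|\dot w|\le C\varepsilon|\delta|$. Define

$$E=\varepsilon\Phi V(h^*,\tau)+\sum_{p\in Q}\frac{w_p\tilde w_p-\tilde w_p^2/2}{z_p}.$$

On each route $w-\tilde w=\sum_{l<j}t_l\dot w_l$, so

$$\dot E=\sum_{p\in Q}\frac1{z_p}\sum_{l<j}t_l\,\dot w_l\,\dot w_{j-1}+O(\varepsilon|\delta||w||\tilde w|).$$

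Start with $\delta=0$ and $w_l=w$ on each route, where $w\ne0$ is arbitrarily small. Then $E(0)>0$ and all $\dot w_l(0)=0$. Suppose that the solution stays within distance $\rho$ of the WE. Let $\|\cdot\|$ be the norm of $L^2(0,t)$, and put $B(t)=|\delta(t)||w(t)|$.

Each $\dot w_l$ is obtained from $\dot w$ by stable first-order filters of unit gain. Therefore

$$\|w-\tilde w\|\le C\|\dot w\|,\qquad \|\dot w_l-\dot w\|\le C\|\ddot w\|\le C\varepsilon(\|\tilde w\|+\|\dot w\|).$$

Integrating the derivative of $\sum_pz_p\delta_pw_p$ gives $\int_0^t w\cdot\tilde w\le C\varepsilon\|\delta\|^2+CB$. It follows that

$$\|w\|^2+\|\tilde w\|^2\le C\varepsilon\|\delta\|^2+CB.$$

Substituting these bounds in the integral of $\dot E$ yields

$$E(t)-E(0)\ge(c-C\varepsilon-C\rho)\,\varepsilon^2\|\delta\|^2-CB(t).$$

For small $\varepsilon$ and $\rho$, the functions $\delta,w,\tilde w$ are thus square integrable on $(0,\infty)$. Being Lipschitz, they tend to zero. Then $E(t)\to0$ and $B(t)\to0$, which contradicts $E(0)>0$. ∎

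### C. Global behavior

For the rest of this section, $g$ is the replicator rule, and a *solution* is one with $h(0)>0$ and $x(0)<\bar x$.

**Theorem 2 (Global convergence).** *Under Assumption 1, there are $\alpha_0,\kappa_0>0$ such that, if $0<\kappa_0\varepsilon\le\alpha\le\alpha_0$, every solution converges to the WE.*

**Theorem 3 (Persistent oscillation).** *Let Assumptions 1 and 2 hold, let $\alpha=0$, and fix $\rho_0>0$. For all sufficiently small $\varepsilon>0$:*

*(a) every solution satisfies $\limsup|R(t)-R^W|\le\rho_0$, and the time average of $\tau_p$ tends to $T$ for each $p\in\mathcal P^*$;*

*(b) for almost every initial state, there are arbitrarily large times at which some route $p\in Q$ either has $\tau_p=\tau_p^F$, or refuses flow and has $\tau_p\ge\tau_p^S-\rho_0$.*

Both proofs rest on four lemmas. The first concerns a single route with a prescribed input.

**Lemma 1.** *Let $0\le u(t)\le\Phi$. For each $\gamma>0$ there are $D,\gamma'>0$ such that, whatever the state at time $t-D$:*

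1. *$x_l(t)\le x_l^S+\gamma$ for all $l$;*
2. *if $u\le z-\gamma$ on $[t-D,t]$, the route is in free flow at time $t$;*
3. *if $u\ge z+\gamma$ on $[t-D,t]$, then $|x(t)-x^S|\le\gamma$;*
4. *if $|u-z|\le\gamma'$ on $[t-D,t]$, then $\operatorname{dist}(x(t),\Gamma)\le\gamma$.*

*Proof.* Each flow is nondecreasing in its upstream argument and nonincreasing in its downstream argument. Hence solutions preserve order with respect to the initial state and the input. For the same reason, two solutions satisfy

$$\tfrac{d}{dt}|x-x'|_1\le|u-u'|, \tag{6}$$

since each interface between links, and the exit, contributes a nonpositive term.

For constant $u$, the solutions starting at $0$ and at $\bar x$ are monotone in time. They converge to the least and greatest stationary states. Comparison with them proves claims 1–3.

Now let $u\equiv z$. The same comparison places every $\omega$-limit set in the invariant order interval $[x^F,x^S]$. There $f_0=z$ and all flows are at least $z$, so each sum $x_1+\dots+x_l$ is nonincreasing. Solutions in this interval therefore converge, and every $\omega$-limit set meets $\Gamma$. By (6), the $\ell^1$ distance to $\Gamma$ is nonincreasing, so it tends to zero. By Dini's theorem, it does so uniformly in the initial state. Another application of (6) gives claim 4. ∎

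Set

$$\delta_p=\tau_p-T,\qquad w=\Phi(R-R^W),\qquad v=\Phi(1-\alpha)(h-h^*).$$

The relative entropy $H=\sum_ph_p^*\log(h_p^*/h_p)$ satisfies

$$\Phi(1-\alpha)\dot H=-\varepsilon\sum_{p\in\mathcal P}v_p\delta_p. \tag{7}$$

**Lemma 2.** *Fix $\rho>0$. If $\alpha\ge0$ and $\varepsilon>0$ are small enough, every solution eventually has $|v|,|w|\le\rho$, with each queued route within distance $\rho$ of its curve $\Gamma$. Moreover, $\delta_k$, $\dot\delta_k$ and $h_p$ for $p\in U$ decay exponentially, and eventually $a_p=0$ for $p\in U$.*

*Proof.* Fix a small $\gamma$ and a window length $D$ from Lemma 1. Eventually all travel times are at most $C$, so $|\dot h|\le C\varepsilon$. For small $\alpha$ and $\varepsilon$, we have $|w_p-v_p|\le\gamma$, and $w_p$ varies by at most $\gamma$ over a window.

Let $p\in Q$. If $v_p\le-3\gamma$, then $\tau_p=\tau_p^F$. If $v_p\ge3\gamma$, then $\tau_p\ge\tau_p^S-C\gamma$. In all cases, $v_p\delta_p\ge c|v_p|-C\gamma$. For $p\in U$, we have $v_p\delta_p\ge c|v_p|$.

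Under full transfer, $\delta_k\ge0$, with equality if $v_k\le0$. Under partial transfer, $\delta_k\le C\gamma$, and $|\delta_k|\le C\gamma$ if $v_k\ge0$. So $v_k\delta_k\ge-C\gamma$.

Since $\sum_pv_p=0$, we obtain $\sum_pv_p\delta_p\ge c|v|-C\gamma$. By (7), $H$ decreases at a uniform rate outside a set $\{|v|\le C\gamma\}$. Eventually $H$ is at most its maximum on that set, and Pinsker's inequality gives $|v|\le C\gamma$. For small $\gamma$, claim 4 of Lemma 1 completes the first assertion.

Under full transfer, $\delta_k=0$ eventually. Under partial transfer, route $k$ stays near $x^S$ and obeys (4), so $\delta_k$ and $\dot\delta_k$ decay exponentially. For $p\in U$, eventually $\tau_p-\tau_k>\eta$. Then $a_p=0$ and $\frac d{dt}\log(h_p/h_k)\le-\varepsilon\eta$. ∎

From now on, $\rho$ is small and $t_*$ is a time after which Lemma 2 applies. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of $L^2(t_*,t)$. A term $O(1)$ is bounded uniformly in $t$, but may depend on the solution and on $\alpha,\varepsilon$.

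On a queued route, put $w_l=f_l-z$ for $0\le l<b$, so that $|w_l|\le C\rho$. Define

$$q=\frac1z\Big[\sum_{l<b}(x_l-x_l^W)+(x_b-x_b^c)_+\Big],\qquad e=\frac1z\sum_{l=1}^{b-1}\tau_lw_l,$$

$$\psi=u-f_0\ge0,\qquad \mu=(z-f_{b-1})\,\mathbf 1\{x_b\le x_b^c\}\ge0.$$

Thus $q$ is the excess queue in time units, $\psi$ is the refused flow, and $\mu$ is the idle capacity at the bottleneck. Let $r$ be the largest distance from any $w_l$ to the interval with endpoints $0$ and $w$.

**Lemma 3.** *On each queued route:*

1. *$\delta=q-e$, and $z\dot q=w-\psi+\mu$ almost everywhere;*
2. *$\psi>0$ implies $\tau\ge\tau^S-C\rho$ and $q\ge c$, while $\mu>0$ implies $\tau=\tau^F$ and $q\le-c$;*
3. *$|e|+|\dot\tau|\le C(|w|+r)$, and $\|r\|\le C\|\dot w\|+O(1)$.*

*Proof.* Near $\Gamma$, the links after $b$ are in free flow and $\tau_b=t_b+(x_b-x_b^c)_+/z$. For $l<b$, we have $x_l=\tau_l(z+w_l)$. These identities and conservation of vehicles give claim 1.

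Call $f_l$ *supply-limited* if $f_l=s_{l+1}$. Suppose $f_{l-1}$ is supply-limited and $l<b$. Then $x_l$ is within $C\rho$ of $x_l^S>x_l^c$. Hence $d_l=\bar f_l>f_l$, and $f_l$ is supply-limited too. So $\psi>0$ makes all of $f_0,\dots,f_{b-1}$ supply-limited, while $\mu>0$ implies that none is. Since $|e|\le C\rho$, claim 2 follows.

The travel time is a Lipschitz function of $x_1,\dots,x_{b-1}$ and $(x_b-x_b^c)_+$. Their derivatives are bounded by $2\max_l|w_l|\le2(|w|+r)$. This gives the first bound of claim 3.

For the second, put $\sigma=s_b-z=-(x_b-x_b^c)_+/\theta_b$. While $x_b>x_b^c$, we have $\dot x_b\le\sigma$. So $\sigma$ increases to zero exponentially fast with bounded derivative, and $\sigma,\dot\sigma\in L^2(t_*,\infty)$. Let $r_l$ be the distance from $w_l$ to the interval with endpoints $\sigma$ and $w$. Then $r\le\max_lr_l+|\sigma|$.

At almost every time, one of two cases holds.

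- If $f_l$ is supply-limited, then $\theta_{l+1}\dot w_l=w_{l+1}-w_l$, or else $l=b-1$ and $r_l=0$.
- Otherwise, $t_l\dot w_l=w_{l-1}-w_l$, or else $l=0$ and $r_l=0$.

With $r_{-1}=r_b=0$, it follows that

$$\dot r_l\le-c\,r_l+C\,r_{l\pm1}+|\dot w|+|\dot\sigma|, \tag{8}$$

with the plus sign in the first case and the minus sign in the second.

Consider a time window of length $D$. Let $i$ be the least index for which $f_i$ is supply-limited at some time in the window, or $i=b-1$ if there is none. The state moves by at most $C\rho D$ in the window. If this is small, the argument for claim 2 shows that every $f_l$ with $l>i$ is supply-limited throughout.

In (8), indices below $i$ then depend only on smaller indices, and indices above $i$ only on larger ones. On the whole window, $(r_l)$ therefore satisfies a linear differential inequality with matrix $-cI+N_i$, where $N_i$ is nonnegative and nilpotent. Choose $D$ so that $e^{D(-cI+N_i)}$ has $\ell^\infty$ operator norm at most $1/2$ for all $i$, and then choose $\rho$ small. Comparison on successive windows gives

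$$\max_lr_l(t)\le Ce^{-c(t-t_*)}+C\int_{t_*}^te^{-c(t-t')}\big(|\dot w|+|\dot\sigma|\big)\,dt'.$$

Young's convolution inequality finishes the proof. ∎

All vectors below are indexed by $Q$. Let $\Lambda=\int_{t_*}^t\sum_{p\in Q}(\psi_p+\mu_p)$.

**Lemma 4.** *For small $\rho,\alpha,\varepsilon$,*

$$\|r\|+\|\dot w\|\le C\varepsilon\|\delta\|+C\alpha\|w\|+O(1), \tag{9}$$

$$\|e\|\le C\|w\|+C\varepsilon\|\delta\|+O(1), \tag{10}$$

$$\|w\|^2\le C\rho\Lambda+C(\varepsilon+\alpha^2)\|\delta\|^2+O(1), \tag{11}$$

$$\langle e,w\rangle\ge c\Lambda+c\alpha\|\delta\|^2-O(1). \tag{12}$$

*If $\alpha=0$ and $\Lambda\equiv0$, then $\langle e,w\rangle=O(1)$.*

*Proof.* By Lemma 2, up to exponentially decaying terms,

$$|\dot v|\le C\varepsilon|\delta|,\qquad |w-v|\le C\alpha|\delta|,\qquad |\dot w-\dot v|\le C\alpha|\dot\delta|.$$

Lemma 3 then gives

$$\|\dot w\|\le C\varepsilon\|\delta\|+C\alpha(\|w\|+\|\dot w\|)+O(1).$$

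For small $\alpha$ this proves (9), and (10) follows.

Multiply $w_p=z_p\dot q_p+\psi_p-\mu_p$ by $v_p$ and integrate by parts:

$$\langle v,w\rangle\le C\varepsilon\|\delta\|\|q\|+C\rho\Lambda+O(1).$$

Also, $\langle w-v,w\rangle\le C\alpha\|\delta\|\|w\|+O(1)$. Add the two bounds, use $\|q\|\le\|\delta\|+\|e\|$ and (10), and absorb the terms in $\|w\|$. This gives (11).

By (7), $\langle\delta,v\rangle=O(1)$. Since $e=q-\delta$ and $\int q_p\dot q_p=O(1)$,

$$\langle e,w\rangle=\langle q,\psi-\mu\rangle-\Phi\alpha\langle\delta,a-a^*\rangle+O(1).$$

This proves the last assertion. The first term on the right is at least $c\Lambda$, by Lemma 3.

In the second term we may set $\delta_k=0$, at a cost $O(1)$. Because $a$ is a projection, $-\delta\cdot(a(\tau^W+\vartheta\delta)-a^*)$ is nondecreasing in $\vartheta\in[0,1]$. As $\delta$ is bounded, for a fixed small $\vartheta$ this quantity equals

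$$\frac{\vartheta}{\eta}\sum_{p\in\mathcal P^*}(\delta_p-\bar\delta)^2,$$

where $\bar\delta$ is the mean over $\mathcal P^*$. This is at least $c|\delta|^2$, because $\delta_k=0$. We obtain (12). ∎

*Proof of Theorem 2.* Combining (12), (10) and (11) gives

$$c\Lambda+c\alpha\|\delta\|^2\le\|e\|\|w\|+O(1)\le C\rho\Lambda+C(\varepsilon+\alpha^2)\|\delta\|^2+O(1).$$

Choose $\rho$ small, then $\alpha_0$ small and $\kappa_0$ large. The first two terms on the right are absorbed on the left, so $\Lambda$ and $\|\delta\|$ stay bounded. By (11), so does $\|w\|$. Since $\delta$ and $w$ are Lipschitz, they tend to zero.

Hence $h\to h^*$ and $R\to R^W$. By Lemma 1, each queued route approaches $\Gamma$, where $x^W$ is the only state with travel time $T$. The remaining links obey (4) or form free-flow chains with convergent inflow, so they converge too. ∎

*Proof of Theorem 3.* (a) The first claim is Lemma 2. The second holds because $\log(h_p/h_k)$ is bounded and has derivative $-\varepsilon(\tau_p-\tau_k)$.

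(b) By Lemma 3, it suffices to show that the initial states for which eventually $\psi=\mu=0$ form a null set. We first show that every such solution converges to the WE.

Increase $t_*$ so that $\Lambda\equiv0$. Lemma 4 gives $\langle e,w\rangle=O(1)$ and

$$\|w\|+\|e\|\le C\sqrt\varepsilon\|\delta\|+O(1),\qquad \|r\|+\|\dot w\|\le C\varepsilon\|\delta\|+O(1).$$

By Assumption 2, link 1 is in free flow when $|q|$ is small. Fix a smooth cutoff $\chi(q)\in[0,1]$ supported in that range, with $\chi(0)=1$. On each queued route, $y=\chi(q)(w-w_1)$ satisfies

$$\dot y=-y/t_1+\chi\dot w+\chi'(q)\,\dot q\,(w-w_1).$$

Since $|\dot q|\le C\rho$ and $|w-w_1|\le|w|+r$, we get

$$\|y\|\le C\rho\|w\|+C\varepsilon\|\delta\|+O(1).$$

For every $l$, we have $ww_l\ge-|w|r$. For $l=1$, we also have $\chi^2ww_1=\chi^2w^2-\chi wy$. Therefore $ew\ge c\chi^2w^2-C|w|(r+|y|)$. Summing over $Q$ and integrating,

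$$\|\chi w\|^2\le C(\rho+\sqrt\varepsilon)\,\varepsilon\|\delta\|^2+O(1+\|\delta\|). \tag{13}$$

For a lower bound, let $\varphi(q)=\int_0^q\chi^2$. Then

$$\frac d{dt}\sum_{p\in Q}\varphi(q_p)w_p=\sum_{p\in Q}\frac{\chi(q_p)^2w_p^2}{z_p}+\sum_{p\in Q}\varphi(q_p)\dot w_p.$$

Replacing $\varphi(q_p)$ by $\varphi(\delta_p)$ in the last sum costs at most $|e||\dot w|$. Up to exponentially decaying terms, the resulting sum is

$$-\varepsilon\Phi\sum_{\{p,p'\}\subset\mathcal P^*}h_ph_{p'}\big(\varphi(\delta_p)-\varphi(\delta_{p'})\big)(\delta_p-\delta_{p'}).$$

Every pair contributes a nonpositive amount. Keeping only the pairs that contain $k$ bounds the expression by $-c\varepsilon|\delta|^2$, again up to decaying terms. Integrating and using (13),

$$c\varepsilon\|\delta\|^2\le C\|\chi w\|^2+\|e\|\|\dot w\|+O(1)\le C(\rho+\sqrt\varepsilon)\,\varepsilon\|\delta\|^2+O(1+\|\delta\|).$$

For small $\rho$ and $\varepsilon$, $\|\delta\|$ stays bounded. The solution then converges, as in the proof of Theorem 2.

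Near the WE, the vector field is smooth except where a full bottleneck link has $x_b=x_b^c$. By (4), the sign of $x_b-x_b^c$ is preserved. So a convergent solution eventually follows one of finitely many smooth vector fields. These fields agree on $\mathcal M$, so each has the unstable eigenvalue found in Theorem 1(a).

By the center-stable manifold theorem [18, Thm. III.7], the solutions of such a field that stay near the equilibrium lie on a $C^1$ manifold of positive codimension. The time-$n$ maps of a locally Lipschitz system are locally bi-Lipschitz, so their preimages of these manifolds are null. A countable union completes the proof. ∎

### D. Storage needed for full transfer

Consider two routes with $Q=\{1\}$, $k=2$ and a fully transferring WE. Let $\Delta=\tau_2^F-\tau_1^F$ be the detour, and let $\Theta=\tau_1^S-\tau_1^F$ be the largest stationary delay that route 1 can store. The static theory requires only $\Theta>\Delta$.

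**Corollary 1.** *In this setting, under the hypotheses of Theorem 3 and for small $\varepsilon$:*

- *if $\Theta>2\Delta$, every solution eventually refuses no flow;*
- *if $\Delta<\Theta<2\Delta$, almost every solution refuses flow at arbitrarily large times.*

*Proof.* Eventually $\delta_2=0$. On route 1, $q$ lies in $[-\Delta-C\rho,\ \Theta-\Delta+C\rho]$, and $\dot w=-\varepsilon\Phi h_1h_2\delta$. By (7) and Lemma 3, the energy $E=\Phi H/\varepsilon+zq^2/2$ satisfies

$$\dot E=we-q(\psi-\mu)\le C\rho|w|.$$

Let $\Theta>2\Delta$, and fix $\Delta<q'<q''<\Theta-\Delta$. For small $\rho$, we have $\psi=0$ whenever $q\le q''$. In the band $[q',q'']$, we also have $z\dot q=w$ and $\dot w<0$.

Suppose that $q\ge q''$ at arbitrarily large times. Since $\delta$ averages to zero, $q$ crosses the band infinitely often in both directions. Take an upward crossing $[t'',t''']$ that follows a downward one. Then $w>0$ on $[t'',t''')$, while $w<0$ at some earlier time. Let $t'$ be the last zero of $w$ before $t''$.

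On $[t',t'']$, $q$ cannot decrease inside the band, so $q\le q'$ there. Hence $|q(t')|\le q'$, and $\psi=0$ on $[t',t''']$. It follows that

$$\int_{t'}^{t'''}w\le z\big(q(t''')-q(t')\big)\le C.$$

Since $H(t')=0$,

$$z(q'')^2/2\le E(t''')\le z(q')^2/2+C\rho,$$

which is false for small $\rho$. So eventually $\psi=0$.

If $\Theta<2\Delta$, change the signs of $q$ and $w$ and exchange $\psi$ with $\mu$. The same argument shows that eventually $\mu=0$. By the proof of Theorem 3(b), almost every solution then has $\psi>0$ at arbitrarily large times. ∎

By Lemma 2, the refused flow is small when $\varepsilon$ is small. The excursion of the queue is not.

**Example 1.** In [1, Ex. 3], $\tau_1^F=6.75$ min, $\tau_1^S=18$ min and $T=\tau_2^F=12$ min, and the tail is the second link. Lower one capacity on route 2 slightly, so that its bottleneck is unique. Then Assumptions 1 and 2 hold, and the WE is unstable. Since $\Theta=11.25>2\Delta=10.5$, under slow replicator dynamics the travel time on route 1 returns to $6.75$ min again and again, for almost every initial state.

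Now lengthen route 2 from 8 to 9 km, and split the first link of route 1 into two equal cells. The WE is still fully transferring. But $\Theta<2\Delta=13.5$, so the queue repeatedly reaches the origin.

## IV. Beyond parallel networks

We return to an arbitrary acyclic network. At a WE, call a link *held* if it ends at a saturated node, and *full* if it starts at one. A *tail* is a held link that is not full. Let $m$ be the number of tails, let $n=|\mathcal P^*|$, and let $A$ be the $m\times n$ incidence matrix of tails and used routes.

**Definition 2.** A WE is *regular* if:

- the origin is clear, and every other node is clear or saturated;
- unused routes are slower than $T+\eta$;
- the rows of $A$ and the all-ones vector are linearly independent.

Routes may overlap and meet several queues. Queues may extend through merges where all approaches are queued.

**Remark 1.** Regular WE occur on every acyclic topology. Replace each arc by a road whose unique bottleneck is not its first link, and take $\Phi$ below the min-cut capacity. As in [19], solve the minimum-cost route-flow problem with free-flow times as costs, and choose a strictly complementary primal–dual pair.

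If each capacity multiplier is smaller than the delay $\tau^S-\tau^F$ of its road, realize it as a queue on that road. This gives a WE with a socially optimal routing vector. For generic data, each queue ends strictly inside a link, and there is no integer relation among $\Phi$ and the capacities. The latter fact gives the required independence, so the WE is regular for small $\eta$.

For a smooth selfish rule, define

$$K_a=\frac\Phi\eta\Big(I-\frac{\mathbf 1\mathbf 1^\top}n\Big),\qquad S_a=AK_aA^\top,\qquad S_h=\Phi AKA^\top.$$

By regularity, $S_a$ and $S_h+S_h^\top$ are positive definite. In particular, $\operatorname{tr}(S_h^{-1}S_a)>0$ when $m\ge1$.

All used routes through a tail $j$ reach its entrance after the same travel time $\pi_j$. Otherwise, splicing two of them would give a route faster than $T$.

**Theorem 4 (General networks).** *Consider a regular WE and a smooth selfish rule.*

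*(a) Suppose that some tail does not start at the origin, and let*

$$0\le\kappa<\kappa^*=\frac{\sum_j\pi_j}{\operatorname{tr}(S_h^{-1}S_a)}.$$

*For all sufficiently small $\varepsilon>0$ and all $0\le\alpha\le\kappa\varepsilon$, the WE is unstable.*

*(b) For each sufficiently small $\alpha>0$, there is $\varepsilon_0(\alpha)>0$ such that the WE is stable for $0<\varepsilon<\varepsilon_0(\alpha)$. Solutions starting nearby converge exponentially to a WE with the same travel times.*

*Proof.* We first reduce the problem to an $m\times m$ determinant, and then locate its zeros.

*1) Local form of the dynamics.* Near the WE, nodes keep their status. A link that is neither held nor full has $d_l<s_l$, so it is in free flow.

A full link that is not held has $x_l^W=x_l^c$ and obeys $\dot x_l=s_l-d_l$. A full link that is held has $x_l^W>x_l^c$ and obeys $\dot x_l=s_l-\beta_ls_{l^+}$. As in (4), this system is autonomous, triangular and stable, and it preserves the signs of $x_l-x_l^c$. Each solution therefore follows one of finitely many $C^2$ vector fields while it stays near the WE.

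Let $\mathcal M$ be the locally invariant set where full links have their equilibrium totals and all variables of unused routes vanish. On $\mathcal M$, each tail $j$ has a constant outflow $z_j>0$. So $\tau_j=x_j/z_j$, and all other link travel times are constant.

Define an auxiliary system by imposing these travel times in (1) and (2), on the used routes only. It agrees with the true system on $\mathcal M$. In both systems, the eigenvalues transverse to $\mathcal M$ are real and negative. It thus suffices to study the spectrum of the auxiliary system.

*2) The characteristic polynomial.* Let $y_p=\Phi R_p^W$, and let $\tau_l$ now denote equilibrium values. Let $\delta_l$ and $w_{lp}$ be the perturbations of $\tau_l$ and $f_{lp}$, with $\delta_l=0$ unless $l$ is a tail. The perturbation of $x_{lp}$ is $\tau_lw_{lp}+y_p\delta_l$. At frequency $\lambda$, equations (1) and (2) become

$$w_{lp}=\frac{w_{l^-p}-\lambda y_p\delta_l}{1+\lambda\tau_l},\qquad (w_{0p})_p=-\Big(\alpha K_a+\frac\varepsilon\lambda K_h\Big)A^\top\delta,$$

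where $K_h=\Phi K+O(\alpha)$. The relation $\tau_j=x_j/z_j$ closes the loop, and it reads $\sum_pw_{jp}=0$.

For tails $i,j$, define

$$A(\lambda)_{jp}=A_{jp}\prod_{l\in p,\ l\preceq j}\frac1{1+\lambda\tau_l},\qquad L(\lambda)_{ji}=\sum_{p:\ i\preceq j}y_p\prod_{l\in p,\ i\preceq l\preceq j}\frac1{1+\lambda\tau_l}.$$

Here $\preceq$ is the order along $p$, and the sum is over used routes that contain $i$ and $j$ in that order. Put

$$F(\lambda)=\lambda^2L(\lambda)+A(\lambda)(\alpha\lambda K_a+\varepsilon K_h)A^\top.$$

The return difference of the loop is $\operatorname{diag}(\tau_j/z_j)F(\lambda)/\lambda$. Multiply its determinant by the open-loop characteristic polynomial. Up to a constant, the closed-loop characteristic polynomial is

$$P(\lambda)=\lambda^{n-1-m}\det F(\lambda)\prod_{p\in\mathcal P^*}\prod_{l\in p}(1+\lambda\tau_l). \tag{14}$$

The matrix $L=L(0)$ is triangular in a topological order, and

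$$L+L^\top=A\operatorname{diag}(y)A^\top+\operatorname{diag}(z)\succ0. \tag{15}$$

The Wardrop condition makes the first-order terms of the products above independent of the route. With $\Pi=\operatorname{diag}(\pi_j)$ and $J(\lambda)=I-\lambda\operatorname{diag}(\pi_j+\tau_j)$,

$$A(\lambda)=J(\lambda)A+O(\lambda^2),\qquad L(\lambda)=J(\lambda)L(I+\lambda\Pi)+O(\lambda^2). \tag{16}$$

*3) Proof of (a).* Put $G(\zeta)=\varepsilon^{-1}J(\sqrt\varepsilon\zeta)^{-1}F(\sqrt\varepsilon\zeta)$. By (16), uniformly on compact sets, $G=G_0+\sqrt\varepsilon\,G_1+O(\varepsilon)$, where

$$G_0=\zeta^2L+S_h,\qquad G_1=\zeta^3L\Pi+\frac\alpha\varepsilon\,\zeta S_a.$$

The $2m$ zeros of $\det G_0$ are nonzero and come in opposite pairs, so their reciprocals sum to zero. Enclose them in an annulus centered at $0$. By the argument principle and an integration by parts, the zeros of $\det G$ in this annulus satisfy

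$$\sum\frac1\zeta=\frac{\sqrt\varepsilon}{2\pi\mathrm i}\oint\frac{\operatorname{tr}(G_0^{-1}G_1)}{\zeta^2}\,d\zeta+O(\varepsilon),$$

where the integral is over the oriented boundary.

The rational function $\operatorname{tr}(G_0^{-1}G_1)$ has all its finite poles in the annulus. At infinity it equals $\zeta\operatorname{tr}\Pi+O(1/\zeta)$. At zero it equals $(\alpha/\varepsilon)\zeta\operatorname{tr}(S_h^{-1}S_a)+O(\zeta^3)$. Hence

$$\sum\frac1\zeta=\sqrt\varepsilon\Big(\sum_j\pi_j-\frac\alpha\varepsilon\operatorname{tr}(S_h^{-1}S_a)\Big)+O(\varepsilon).$$

This is positive for small $\varepsilon$. So some eigenvalue $\lambda=\sqrt\varepsilon\zeta$ has positive real part, and the WE is unstable.

*4) Proof of (b).* At $\alpha=\varepsilon=0$, the polynomial (14) has a zero of multiplicity $n-1+m$ at the origin. Its other roots are negative.

Keep $\varepsilon=0$ and let $\alpha>0$ be small. Substitute $\lambda=\alpha\zeta$. By Hurwitz's theorem, $m$ roots leave the origin, with $\zeta$ close to the zeros of $\det(\zeta L+S_a)$. At such a zero, $\zeta\,\xi^*L\xi=-\xi^*S_a\xi$ for some $\xi\neq0$. By (15), $\operatorname{Re}\zeta<0$.

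Now fix $\alpha$, let $\varepsilon>0$ be small, and substitute $\lambda=\varepsilon\zeta$. Another $m$ roots leave the origin, with $\zeta$ close to the zeros of $\det(\alpha\zeta S_a+AK_hA^\top)$. These also have negative real part, because $AK_hA^\top$ has a positive definite symmetric part. Thus exactly $n-1-m$ eigenvalues vanish, and all others have negative real part.

The route flows $y'$ near $y$ with $Ay'=z$ and $\sum_py'_p=\Phi$ form a manifold of dimension $n-1-m$. Each leaves the flows on tails and full links unchanged. It therefore gives a WE with $x_{lp}=y'_p\tau_l$ and the same travel times.

We apply the following result [20, Thm. 2.1]. Suppose that a $C^1$ vector field on $\mathbb R^d$ has a $d'$-dimensional $C^1$ manifold of equilibria through a point, and that its Jacobian there has $d-d'$ eigenvalues with negative real part. Then the point is stable, and nearby solutions converge exponentially to points of the manifold. This applies to each of our finitely many vector fields, which proves (b). ∎

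**Remark 2.** A fully transferring WE that satisfies Assumptions 1 and 2 is regular. Theorem 4(a) therefore shows that the condition $\alpha\ge\kappa_0\varepsilon$ in Theorem 2 is optimal up to the value of the constant.

## V. Concluding remarks

On the parallel networks of [1], whether traffic reaches the Wardrop equilibrium depends on the composition of the population. Under Assumptions 1 and 2, slow imitation alone gets the routing vector approximately right and the average travel times exactly right, but the queues almost never settle. A small share of reactive users makes the equilibrium globally attracting. On general networks, Theorem 4 gives a lower bound on the share needed, proportional to the total travel time from the origin to the tails of the queues.

Our global results are limited to parallel networks and replicator dynamics. Theorem 4 is local. It excludes queues that block the origin or a diverge, or that hold only some approaches of a merge. The instability proofs also use the triangular fundamental diagram, since a free-flow speed that decreases with density would add damping. Global dynamics with spillback through junctions remain open.

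## References

[1] T. Toso, P. Frasca, and A. Y. Kibangou, "Selfish routing on transportation networks with supply and demand constraints," arXiv:2412.20449, 2024.

[2] M. J. Smith, "The stability of a dynamic model of traffic assignment: An application of a method of Lyapunov," *Transportation Science*, vol. 18, 1984.

[3] W. H. Sandholm, *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

[4] G. Como, K. Savla, D. Acemoglu, M. A. Dahleh, and E. Frazzoli, "Stability analysis of transportation networks with multiscale driver decisions," *SIAM J. Control Optim.*, vol. 51, pp. 230–252, 2013.

[5] C. F. Daganzo, "The cell transmission model, part II: Network traffic," *Transportation Research Part B*, vol. 29, pp. 79–93, 1995.

[6] G. Gomes, R. Horowitz, A. A. Kurzhanskiy, P. Varaiya, and J. Kwon, "Behavior of the cell transmission model and effectiveness of ramp metering," *Transportation Research Part C*, vol. 16, 2008.

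[7] E. Lovisari, G. Como, and K. Savla, "Stability of monotone dynamical flow networks," in *Proc. IEEE CDC*, 2014.

[8] S. Coogan and M. Arcak, "A compartmental model for traffic networks and its dynamical behavior," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[9] G. Bianchin and F. Pasqualetti, "Routing apps may cause oscillatory congestions in traffic networks," in *Proc. IEEE CDC*, 2020.

[10] T. Toso, A. Y. Kibangou, and P. Frasca, "Impact on traffic of delayed information in navigation systems," *IEEE Control Systems Letters*, vol. 7, 2023.

[11] S. Garjani, A. Cherukuri, B. Jayawardhana, and N. Monshizadeh, "Stability of information-based routing in dynamic transportation networks," arXiv:2601.13066, 2026.

[12] H. Bar-Gera, S. D. Boyles, and L. Ravner, "Departure time choice with parametric heterogeneity: Equilibrium and instability," arXiv:2604.13831, 2026.

[13] F. Paganini and E. Mallada, "A unified approach to congestion control and node-based multipath routing," *IEEE/ACM Trans. Networking*, vol. 17, 2009.

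[14] T. Holding and I. Lestas, "Stability and instability in saddle point dynamics, Part II: The subgradient method," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[15] R. Cominetti, J. Correa, and N. Olver, "Long-term behavior of dynamic equilibria in fluid queuing networks," *Operations Research*, vol. 70, 2022.

[16] L. Sering and L. Vargas Koch, "Nash flows over time with spillback," in *Proc. ACM-SIAM SODA*, 2019.

[17] C. F. Daganzo, "Queue spillovers in transportation networks with a route choice," *Transportation Science*, vol. 32, 1998.

[18] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[19] Yu. Nesterov and A. de Palma, "Stationary dynamic solutions in congested transportation networks: Summary and perspectives," *Networks and Spatial Economics*, vol. 3, 2003.

[20] J. Prüss, G. Simonett, and R. Zacher, "On convergence of solutions to equilibria for quasilinear parabolic problems," *J. Differential Equations*, vol. 246, 2009.
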